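# The Smallest Dimension Visible to Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Jia, Polyanskiy and Rakhlin estimate intrinsic dimension from the rate at which the Wasserstein distance between two samples shrinks. We ask how fast it can shrink between two given sample sizes when nothing is assumed about the data. Writing $w(n)=\mathbb E W_1(P_n,P_n')$, we prove that $\sqrt{N+1}\,w(N)\ge\sqrt{n-1}\,w(n)$ for all $n\le N$, on every separable metric space. We also find the sharp second-order term, which a fair coin attains. Thus the estimator, computed from mean distances, exceeds two once $n$ passes a threshold depending only on the ratio of the sample sizes. A version for fixed data sets covers graph distances and holds up to a sharp sampling fraction of one third.

## 1 Introduction

Let $\mathbb P$ be a distribution on a metric space, and let $P_n,P_n'$ be the empirical measures of two independent samples of size $n$. For a regular distribution on a manifold of dimension $d\ge3$, the distance $W_1(P_n,P_n')$ is of order $n^{-1/d}$. Block et al. (2022) turn this into the estimator
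$$d_n=\frac{\log\alpha}{\log W_1(P_n,P_n')-\log W_1(P_{\alpha n},P_{\alpha n}')},$$
and prove it accurate on such manifolds when $n$ and $\alpha$ are large. Their experiment, however, doubles modest sample sizes on data of unknown geometry, and the resulting log-log plot bends. What can such a plot do when no hypothesis is available? In particular, how small a dimension can it suggest?

We study the version of the estimator in which each distance is averaged over repeated draws:
$$w(n)=\mathbb E\,W_1(P_n,P_n'),\qquad \bar d_n=\frac{\log\alpha}{\log w(n)-\log w(\alpha n)}.$$
Averaging is needed for the question to have an answer, since on a two-point space $d_n$ stays random even as $n\to\infty$.

The central limit theorem gives $w(n)\ge c(\mathbb P)\,n^{-1/2}$. This does not stop the plot from staying flat and then falling steeply over a long window. Convexity gives only $\bar d_n\ge1$, and for general integral probability metrics nothing more is true: with signed indicators of single points as test functions, the distance equals $1/n$ for every atomless $\mathbb P$. The Wasserstein distance is much more rigid.

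**Theorem 1** (Informal version of Theorem 9 and Corollary 10). *On every metric space, for every $\mathbb P$ with a finite first moment and all $n\le N$,*
$$w(N)\ \ge\ \sqrt{\frac{n-1}{N+1}}\;w(n).$$
*Moreover, for fixed $\alpha>1$, the infimum over all metric spaces and all distributions satisfies*
$$\inf \bar d_n=2+\frac{1-1/\alpha+o(1)}{2n\log\alpha},$$
*and the uniform distribution on two points attains this expansion.*

The leading constant matters here. An inequality $w(\alpha n)\ge c\,\alpha^{-1/2}w(n)$ with $c\le1/\sqrt2$ would say nothing new about the doubling estimator.

We make three contributions.

- In Proposition 3 we prove a deterministic inequality between the transport costs of integer mass distributions. In Proposition 7 we average it to obtain an exactly nondecreasing sequence, proportional to $\sqrt n\,w(n)$ up to a factor $1+O(1/n)$.
- In Theorem 9 we deduce both parts of Theorem 1. The second-order term comes from a rigidity argument for the cases of near equality.
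- In Theorem 11 we treat subsamples of a fixed data set, whose metric may depend on the data. This covers the graph-based estimator of Block et al.

We do not prove that $\sqrt n\,w(n)$ increases at every single step, and we leave this open.

**Notation:** $(M,\rho)$ is a separable metric space. The measure $\mathbb P$ has a finite first moment and is not a point mass. The points $X_i,Y_j$ are independent with law $\mathbb P$, and the $\xi_i$ are independent standard exponential variables. We assume that $\alpha n$ is an integer. *All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $(M,\rho,\mathbb P)$.*

### 1.1 Related Work

**Dimension Estimation.** Block et al. (2022) assume $d\ge3$. Genans and Wintenberger (2026) give a faster variant, analysed under an assumed power law with effective dimension above two. Neither work addresses the range of its estimator on arbitrary data.

**Rates for Empirical Measures.** Dudley (1969), Boissard and Le Gouic (2014), Fournier and Guillin (2015), and Weed and Bach (2019) bound the Wasserstein error using covering numbers or moments. Weed and Bach also exhibit different rates at different scales. These bounds do not control the ratio $w(\alpha n)/w(n)$ for a general measure.

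That ratio is at least $c(M)\alpha^{-1/2}$ when the transport norm on $M$ has cotype 2. This holds for trees and was recently shown for Laakso graphs (arXiv:2612.21110). It fails in general, because transport norms contain every separable Banach space (Godefroy and Kalton, 2003).

**Polyhedral Methods.** We work with the Lipschitz polytope studied by Vershik (2015) and Gordon and Petrov (2017). The decomposition (4) below parallels the description of tropical lines as trees (Speyer and Sturmfels, 2004). Lemma 4 is a probabilistic relative of identities for products of simplices due to Gelfand, Kapranov and Zelevinsky (1994) and Postnikov (2009), and Dirichlet masses also appear in recent work on random matching (Xu, 2026). We include a proof of that lemma but do not count it as a contribution.

## 2 Preliminaries

### 2.1 Geometry of the Transport Norm

For a signed measure $\mu$ of total mass zero, let $\|\mu\|=\sup_f\int f\,d\mu$, the supremum being over 1-Lipschitz $f$. By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)=\|\mu-\nu\|$. Convexity gives the following standard fact.

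**Lemma 2.** *The sequence $w(k)$ is nonincreasing, and $k\,w(k)$ is nondecreasing.*

*Proof.* Let $Z_k=\sum_{i\le k}(\delta_{X_i}-\delta_{Y_i})$. Leaving out one pair at a time writes $Z_{k+1}/(k+1)$ as an average of copies of $Z_k/k$. Exchanging $X_{k+1}$ and $Y_{k+1}$ writes $Z_k$ as the midpoint of two copies of $Z_{k+1}$. ∎

The next result is the source of everything that goes beyond convexity. For $z\in\mathbb R^S$ and $A\subset S$, write $z(A)=\sum_{v\in A}z_v$.

**Proposition 3.** *Let $S$ be a finite pseudometric space and let $z\in\mathbb Z^S$.*

*(a) If $z(S)=-1$, then $\sum_v z_v\|z+\delta_v\|=0$.*

*(b) If $z(S)=-2$, then for every nonempty $B\subset S$,*
$$-\sum_v z_v\|z+2\delta_v\|\ \ge\ \frac4{|B|^2}\sum_{\{u,v\}\subset B}\Big(\|z+2\delta_u\|+\|z+2\delta_v\|-2\|z+\delta_u+\delta_v\|\Big)\ \ge\ 0.$$

The proof, in Appendix A, identifies the left side of (b) with the total length of certain edges of the polytope of 1-Lipschitz functions.

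### 2.2 Weighted Samples

Proposition 3 involves points of mass greater than one, so we need weighted samples. A *composition* of $r$ into $k$ parts is a vector $\lambda$ of $k$ positive integers with sum $|\lambda|=r$. Define
$$F(\lambda)=\mathbb E\Big\|\sum_{i\le k}\lambda_i\delta_{X_i}-\sum_{j\le r}\delta_{Y_j}\Big\|,\qquad \Phi(x)=\mathbb E\Big\|\sum_i x_i(\delta_{X_i}-\mathbb P)\Big\|.$$
Thus $F(1,\dots,1)=k\,w(k)$. The function $\Phi$ is a permutation-invariant seminorm with $\Phi(e_1)=w(1)$. By Jensen's inequality it is minimized in each coordinate at zero, so it is coordinatewise nondecreasing on nonnegative vectors.

**Lemma 4.** *We have $F(\lambda)=\mathbb E\,\Phi(\Gamma_1,\dots,\Gamma_k)$, where the $\Gamma_i\sim\mathrm{Gamma}(\lambda_i,1)$ are independent.*

**Corollary 5.** *Let $\lambda$ be a uniformly random composition of $r$ into $k$ parts. Then*
$$\mathbb E F(\lambda)=r\,w(k),\qquad \mathbb EF(\lambda,1)=\big(r+D_k(r)\big)w(k),$$
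*where $D_k(r)$ lies in $[0,1]$ and is nonincreasing in $r\ge k$.*

Both are proved in Appendix A. The number $D_k(r)$ measures the cost of adding one point of unit mass to each sample.

## 3 The Range of the Dimension Estimator

Averaging Proposition 3(b) over compositions links two consecutive sample sizes. For $r\ge k\ge2$, put
$$\gamma_k(r)=\frac{k(k-1)r}{(r-k+1)(r-k+2)},$$
$$T_k(r)=(r+2)D_k(r)-\gamma_k(r)\Big[\big(r+1+D_{k-1}(r+1)\big)\frac{w(k-1)}{w(k)}-(r+2)\Big].\tag{1}$$

**Lemma 6.** *For $r\ge k\ge2$, we have $T_k(r)\ge\frac{4(r+1)}{r+2}D_k(r)\ge0$.*

The terms $D_k$ and $D_{k-1}$ in (1) are unknown, but they telescope if $r$ is chosen at random from the right law. For $k\ge1$, let $R_k$ have the shifted negative binomial distribution
$$\Pr(R_k=k+i)=\binom{2k+1+i}{i}\Big(\frac23\Big)^{2k+2}3^{-i},\qquad i\ge0,$$
with mean $2k+1$ and variance $3(k+1)/2$. Define
$$a_k=k(2k+1)\binom{2k}k4^{-k},\qquad b_k=a_k\,\mathbb E\frac1{R_k+1},\qquad U_k=a_k\,w(k)\,\mathbb E\frac{R_k+D_k(R_k)}{R_k(R_k+1)}.$$

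**Proposition 7.** *The sequence $U_k$ is nondecreasing. More precisely, for $k\ge2$,*
$$U_k-U_{k-1}=a_k\,w(k)\,\mathbb E\frac{T_k(R_k)}{R_k(R_k+1)(R_k+2)}.\tag{2}$$
*For $k\ge1$ we have $b_kw(k)\le U_k\le b_{k+1}w(k)$, and*
$$k-1\le\pi b_k^2\le k,\qquad b_k=\sqrt{k/\pi}\,\Big(1-\frac1{4k}+O(k^{-2})\Big).\tag{3}$$

Lemma 6 and Proposition 7 are proved in Appendix B. For the second-order term we also need $D_k(r)$ to vary slowly in both arguments.

**Lemma 8.** *There are functions $h_k:[\frac15,\frac45]\to[0,1]$, Lipschitz with a universal constant, such that as $k\to\infty$,*
$$\max_{r:\ 1/4\le k/r\le3/4}|D_k(r)-h_k(k/r)|=o(1),\qquad \sup_t|h_k(t)-h_{k-1}(t)|=o(1).$$

We can now state the main result.

**Theorem 9.** *There is a universal sequence $\varepsilon_n\to0$ such that, for every $(M,\rho,\mathbb P)$ and all $1\le n\le N$:*

*(a) $\sqrt{N+1}\,w(N)\ge\sqrt{n-1}\,w(n)$;*

*(b) $\displaystyle\log\frac{\sqrt N\,w(N)}{\sqrt n\,w(n)}\ \ge\ \frac18\Big(\frac1n-\frac1N\Big)-\frac{\varepsilon_n}n.$*

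Part (a) follows from (3) and the chain $b_nw(n)\le U_n\le U_N\le b_{N+1}w(N)$.

Part (b) and Lemma 8 are proved in Appendix C. The idea is that $T_k(r)\ge0$ holds on both sides of $r=2k$. If $U_k$ barely grows, these constraints force $D_k(2k)$ to be close to $1/4$, and Lemma 6 then gives the growth rate of the fair coin.

**Corollary 10.** *Fix $\alpha>1$. Then*
$$\inf_{(M,\rho,\mathbb P)}\bar d_n=2+\frac{1-1/\alpha+o(1)}{2n\log\alpha}.$$
*In particular, there is $n_0(\alpha)$ such that $\bar d_n>2$ for all $n\ge n_0(\alpha)$ and all $(M,\rho,\mathbb P)$.*

*Proof.* Lemma 2 and Theorem 9(b) give
$$0\le\frac1{\bar d_n}\le\frac12-\frac{1-1/\alpha-8\varepsilon_n}{8n\log\alpha}.$$
For two equally likely points at distance one, $w(n)=\binom{2n}n4^{-n}=(\pi n)^{-1/2}\exp\big(-\frac1{8n}+O(n^{-3})\big)$. This matches the upper bound on $1/\bar d_n$ up to $o(1/n)$. ∎

Theorem 9(a) also shows that $L=\lim\sqrt n\,w(n)$ always exists in $(0,\infty]$, and that $w(n)\le L/\sqrt{n-1}$ for every $n\ge2$. On a finite space, $L$ is the expected norm of the Gaussian limit studied by Sommerfeld and Munk (2018). That asymptotic constant therefore gives a finite-sample bound, however many atoms there are.

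## 4 Application of Techniques to Graph Distances

The second estimator of Block et al. uses shortest paths in a neighborhood graph built on the pooled sample. This metric depends on the data, so Theorem 9 does not apply directly. Proposition 3 is deterministic, however, and still does.

Let $S$ be a pseudometric space with $m$ points. For $k\le m/2$, let $w_S(k)$ be the mean $W_1$ distance between the uniform measures on two disjoint random $k$-subsets. Let
$$\mathcal M(S)=\sum_{I\cap J=\emptyset,\ |I|=|J|}\|\mathbf 1_I-\mathbf 1_J\|$$
be the sum of the optimal matching costs over all ordered pairs of disjoint subsets of equal size.

**Theorem 11.** *Every finite pseudometric space satisfies*
$$\mathcal M(S)\ \ge\ \frac3m\sum_{x\in S}\mathcal M(S\setminus\{x\}).$$
*Consequently, with a universal constant $C$,*
$$\sqrt N\,w_S(N)\ge\big(1-Cn^{-1/2}\big)\sqrt n\,w_S(n)\qquad\text{for }1\le n\le N\le m/3.$$
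*The fraction $1/3$ cannot be increased.*

The proof is in Appendix D. Suppose that the graph on the $m=2(\alpha+1)n$ pooled points is connected. Given the pooled set $S$, the two distances in the graph estimator have conditional means $w_S(n)$ and $w_S(\alpha n)$. For $1<\alpha\le2$ we have $\alpha n\le m/3$. The dimension computed from these means is then at least $2-O\big(1/(\sqrt n\log\alpha)\big)$, whether or not the graph approximates a manifold.

## A Proofs from Section 2

*Proof of Proposition 3.* By continuity we may assume that $\rho$ is a metric, and the case $|S|=1$ is trivial. Let $\mathcal L$ be the polytope of 1-Lipschitz functions on $S$ modulo constants. Call $f\in\mathcal L$ *optimal* for $\mu$ if $\langle f,\mu\rangle=\|\mu\|$. Call an ordered pair $(u,v)$ *tight* at $f$ if $f(u)-f(v)=\rho(u,v)$. Call $V\subset S$ *free* at $f$ if no tight pair has $u\in V$ and $v\notin V$.

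The feasible directions at $f$ are the functions $g$ with $g(u)\le g(v)$ on all tight pairs. Indicators of free sets are feasible, and the superlevel sets of a feasible direction are free. Hence $f$ is optimal for $\mu$ if and only if $\mu(V)\le0$ for every free $V$.

Integrality enters through one observation:

(∗) If $q$ has strictly positive entries and $f$ is optimal for $z+q$, then $z(V)\le-1$ for every nonempty free $V$.

Indeed, $z(V)$ is an integer and is at most $-q(V)<0$.

(a) Take a strictly positive probability vector $q$, and $f$ optimal for $z+q$. By (∗), $f$ is optimal for every $z+\delta_v$. Thus $\|z+\delta_v\|=\langle f,z\rangle+f(v)$. Multiplying by $z_v$ and summing gives $-\langle f,z\rangle+\langle f,z\rangle=0$.

(b) At a relative interior point of an edge $e$ of $\mathcal L$, the graph of tight pairs has exactly two connected components, $A_e$ and its complement. The endpoints of $e$ therefore differ by $s_e\mathbf 1_{A_e}$ for some $s_e>0$.

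Let $Q=\{q\in(0,\infty)^S:q(S)=2\}$. Let $\mathcal E$ be the set of edges that are optimal, in their entirety, for some $z+q$ with $q\in Q$.

Fix $e\in\mathcal E$ and a relative interior point of $e$. Both $A_e$ and its complement are free there, so (∗) forces $z(A_e)=z(A_e^c)=-1$. If $V$ is free, then so are $V\cap A_e$ and $V\setminus A_e$, and each of these is empty or has $z$-mass at most $-1$. It follows that, for *every* $q\in Q$, the edge $e$ is optimal for $z+q$ if and only if $q(A_e)=1$.

Choose a generic $q_0\in Q$, and let $f_0$ be the unique optimal vertex for $z+q_0$. Name the two components of each $e\in\mathcal E$ so that $q_0(A_e)<1$. For generic $q\in Q$, the segment from $z+q_0$ to $z+q$ avoids all normal cones of $\mathcal L$ of codimension at least two. Along this segment the optimal vertex therefore moves by traversing edges. By the previous paragraph, it traverses $e\in\mathcal E$ exactly when $q(A_e)>1$, and it does so once, in the direction $\mathbf 1_{A_e}$. The final vertex is $f_0+\sum_{e:\,q(A_e)>1}s_e\mathbf 1_{A_e}$, so
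$$\|z+q\|=\langle f_0,z+q\rangle+\sum_{e\in\mathcal E}s_e\big(q(A_e)-1\big)_+.\tag{4}$$
By continuity, (4) holds on the closure of $Q$.

Put $q=2\delta_v$, multiply by $-z_v$ and sum over $v$. The terms in $f_0$ cancel because $z(S)=-2$. Since $z(A_e)=-1$, we obtain
$$-\sum_vz_v\|z+2\delta_v\|=\sum_{e\in\mathcal E}s_e.$$
Also by (4), the summand for $\{u,v\}$ in the statement is the sum of $s_e$ over those $e$ for which $A_e$ separates $u$ from $v$. A set separates at most $|B|^2/4$ pairs in $B$, which proves (b). ∎

*Proof of Lemma 4.* Let $r=|\lambda|$. Apply Proposition 3(a) with mass $\lambda_i$ at $X_i$ and mass $-1$ at each of $Y_1,\dots,Y_{r+1}$. Coinciding points are treated as distinct points at distance zero. Taking expectations gives
$$\sum_i\lambda_iF(\lambda+e_i)=(r+1)F(\lambda).$$
So $F(\lambda)/|\lambda|$ is a martingale along Pólya's urn, which moves from $\lambda$ to $\lambda+e_i$ with probability $\lambda_i/|\lambda|$. The urn proportions converge almost surely to a vector $\Theta\sim\mathrm{Dirichlet}(\lambda)$. Moreover, for any composition $\mu$ of $s$,
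$$|F(\mu)/s-\Phi(\mu/s)|\le\mathbb EW_1(P_s,\mathbb P),$$
which tends to zero as $s\to\infty$. Bounded convergence gives $F(\lambda)=r\,\mathbb E\Phi(\Theta)$. Finally, $(\Gamma_i)$ has the law of $\Theta$ multiplied by an independent variable of mean $r$. ∎

*Proof of Corollary 5.* By the multinomial theorem, the mixture of the laws of $(\Gamma_i)$ over uniform $\lambda$ has density proportional to $(\sum x_i)^{r-k}e^{-\sum x_i}$. This is the law of $G_r\Theta$, where $G_r\sim\mathrm{Gamma}(r,1)$ and $\Theta$ is independent and uniform on the simplex. Hence $\mathbb EF(\lambda)=r\,\mathbb E\Phi(\Theta)$, and the case $r=k$ shows that $\mathbb E\Phi(\Theta)=w(k)$.

Let $\varphi(s)=\mathbb E[\Phi(\Theta,s)-\Phi(\Theta,0)]$. This function is convex and nonnegative, with $\varphi(0)=0$. Lemma 4 gives
$$w(k)D_k(r)=\mathbb E\big[G_r\,\varphi(\xi_1/G_r)\big].$$
This is nonnegative. It is nonincreasing in $r$, because $x\mapsto x\varphi(s/x)$ is nonincreasing. Lastly, $D_k(k)=(k+1)w(k+1)/w(k)-k\le1$ by Lemma 2. ∎

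## B Proof of Proposition 7

*Proof of Lemma 6.* Let $\lambda$ be a composition of $r$ into $k$ parts. Apply Proposition 3(b) with mass $\lambda_i$ at $X_i$, mass $-1$ at each of $Y_1,\dots,Y_{r+2}$, and $B=\{Y_1,\dots,Y_{r+2}\}$. Taking expectations gives
$$(r+2)F(\lambda,1)-\sum_i\lambda_iF(\lambda+2e_i)\ \ge\ \frac{4(r+1)}{r+2}\big(F(\lambda,1)-F(\lambda)\big).\tag{5}$$

Sum the second term over the $\binom{r-1}{k-1}$ choices of $\lambda$. A composition $\mu$ of $r+2$ into $k$ parts receives weight
$$\sum_i(\mu_i-2)_+=r+2-2k+\#\{i:\mu_i=1\}.$$
The average of that term is therefore a linear combination of two means of $F$: the mean over all $\mu$, and the mean over those $\mu$ whose last part is one. The latter has coefficient $k\binom r{k-2}/\binom{r-1}{k-1}=\gamma_k(r)$. The two coefficients sum to $r$, as one sees by replacing $F$ with $1$. By Corollary 5, the average equals
$$\big(r-\gamma_k(r)\big)(r+2)w(k)+\gamma_k(r)\big(r+1+D_{k-1}(r+1)\big)w(k-1).$$
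Thus the left side of (5) averages to $w(k)T_k(r)$, and the right side averages to $\frac{4(r+1)}{r+2}w(k)D_k(r)$. ∎

*Proof of Proposition 7.* For $r\ge k$, put
$$\omega_k(r)=\frac{a_k\Pr(R_k=r)}{r(r+1)}=\frac{4\,(r+k+1)!\;3^{-(r+k+2)}}{k!\,(k-1)!\,(r-k)!\;r(r+1)},$$
and put $\omega_k(r)=0$ for $r<k$. Then
$$b_k=\sum_r r\,\omega_k(r),\qquad U_k=w(k)\sum_r\omega_k(r)\big(r+D_k(r)\big).$$
For $k\ge2$ we claim that
$$\frac{\omega_k(r)\gamma_k(r)}{r+2}=\omega_{k-1}(r+1)\quad(r\ge k),\qquad \sum_s(s+1)\,\omega_{k-1}(s)=b_k.\tag{6}$$
The first identity is a direct substitution. For the second, write $j=r-k+2\ge0$ and use $j(j-1)-k(k-1)=(j-k)(r+1)$ to get
$$r\,\omega_k(r)-(r+2)\,\omega_{k-1}(r+1)=\frac{4\cdot3^{-2k}}{k!\,(k-1)!}\cdot\frac{(2k+j-1)!}{j!\,3^j}\,(j-k).$$
The sum over $j\ge0$ vanishes, because the negative binomial law with weights $(2k+j-1)!/(j!\,3^j)$ has mean $k$. This proves (6). Since $0\le D_k\le1$, it also gives $b_kw(k)\le U_k\le b_{k+1}w(k)$.

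Now multiply (1) by $w(k)\omega_k(r)/(r+2)$ and sum over $r\ge k$. By (6), the right side of (2) equals
$$U_k-b_kw(k)-\sum_{s\ge k+1}\omega_{k-1}(s)\Big[\big(s+D_{k-1}(s)\big)w(k-1)-(s+1)w(k)\Big].$$
The bracket vanishes for $s\in\{k-1,k\}$. Indeed, all compositions of $s+1$ into $k$ parts are then permutations of one another, so each has $F=(s+1)w(k)$. We may therefore extend the sum to all $s\ge k-1$. By (6) it becomes $U_{k-1}-b_kw(k)$. This proves (2), and Lemma 6 gives monotonicity.

It remains to prove (3). The generating function of $R_k$ and the substitution $y=4x/(3-x)^2$ give
$$\frac{b_k}{a_k}=\int_0^1x^k\Big(\frac2{3-x}\Big)^{2k+2}dx=\int_0^1\frac{y^k}{\sqrt{1+3y}}\,dy.$$
Use Jensen's inequality with the density $(k+1)y^k$ for a lower bound, and $1+3y\ge4y^{3/4}$ for an upper bound:
$$\frac1{k+1}\sqrt{\frac{k+2}{4k+5}}\ \le\ \frac{b_k}{a_k}\ \le\ \frac1{2k+5/4}.$$
Both sides equal $\frac1{2k}\big(1-\frac5{8k}+O(k^{-2})\big)$, so Stirling's formula gives the expansion in (3). Wallis's inequalities $(\pi(k+\frac12))^{-1/2}\le\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ give
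$$k-1\le\frac{2k^2(2k+1)(k+2)}{(k+1)^2(4k+5)}\le\pi b_k^2\le k.\qquad∎$$

## C Proof of Theorem 9

We first prove the slow variation of $D_k$.

*Proof of Lemma 8.* For $0<t\le1$, define
$$h_k(t)=\frac{\mathbb E\Phi(\xi_1,\dots,\xi_k,t\xi_{k+1})-k\,w(k)}{t\,w(k)}.$$
By Lemmas 2 and 4, $t\,h_k(t)$ is convex and nondecreasing, with values in $[0,1]$. So $h_k$ is Lipschitz on $[\frac15,\frac45]$ with a universal constant.

Let $\lambda_1,\dots,\lambda_k$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/t$. Given their sum they form a uniform composition, and the corresponding $\Gamma_i$ are exponential with mean $1/t$. Lemma 4 therefore gives
$$h_k(t)=\mathbb ED_k(|\lambda|)\in[0,1].$$
By Chebyshev's inequality, $|\lambda|/k\to1/t$ in probability, uniformly for $t\ge1/5$. Since $D_k$ is monotone and bounded, for fixed $0<\eta\le1/20$ and $k/r\in[\frac14,\frac34]$ we get
$$h_k(k/r-\eta)-o(1)\le D_k(r)\le h_k(k/r+\eta)+o(1).$$
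The first assertion follows from the Lipschitz bound.

For the second assertion, we first show that $Z=\Phi(\xi_1,\dots,\xi_{k+1})$ is concentrated. Let $Z_i$ be its value with $\xi_i$ replaced by zero. Then $0\le Z-Z_i\le\xi_i\,w(1)$. The triangle inequality gives $\sum_iZ_i\ge kZ$, that is, $\sum_i(Z-Z_i)\le Z$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) now yields
$$\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2\le w(1)\,\big\|\max_i\xi_i\big\|_{L^2}\,\|Z\|_{L^2}.$$
Proposition 7 gives $b_1w(1)\le b_{k+2}w(k+1)$, so $w(1)=O(k^{-1/2})\,\mathbb EZ$. Hence $\operatorname{Var}Z=O(k^{-1/2}\log k)\,\mathbb EZ^2$, and
$$\sqrt{\operatorname{Var}Z}=o\big(k\,w(k)\big).\tag{7}$$

For $t,u\in[0,1]$, let
$$H(t,u)=\mathbb E\Phi(\xi_1,\dots,\xi_{k-1},t\xi_k,u\xi_{k+1}),\qquad K(t,u)=H(t,u)-H(t,1)-H(1,u)+H(1,1).$$
We show that $K=o(w(k))$ uniformly on $[0,1]^2$. Fix $\eta\in(0,1)$.

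Suppose first that $t,u\ge\eta$. Let $1+\psi_t$ be the density of the law of $t\xi_1$ relative to that of $\xi_1$. Then $\psi_t(\xi_1)$ has mean zero and variance $\frac1{t(2-t)}-1\le1/\eta$. The variables $\psi_t(\xi_i)\psi_u(\xi_j)$, for $i<j$, are centered and orthogonal. By symmetry, each has inner product $K(t,u)$ with $Z$. Bessel's inequality and (7) give
$$|K(t,u)|\le\eta^{-1}\binom{k+1}2^{-1/2}\sqrt{\operatorname{Var}Z}=o(w(k)).$$

For smaller arguments, note that $H$ is convex and nondecreasing in each variable, and that $H(1,1)-H(0,0)\le2w(k)$ by Lemma 2. Raising an argument from below $\eta$ to $\eta$ therefore changes $H$ by at most $2\eta\,w(k)$. Since $\eta$ is arbitrary, $K=o(w(k))$ on the whole square.

Finally,
$$K(t,0)-K(0,0)=t\big[w(k-1)h_{k-1}(t)-w(k)h_k(t)\big],$$
and $w(k-1)/w(k)=1+O(1/k)$ by Lemma 2. This proves the second assertion. ∎

*Proof of Theorem 9.* Part (a) was proved in Section 3. For (b), define
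$$G_k=\log\big(\sqrt k\,w(k)\big),\qquad \sigma_k=\frac12-k\Big(\frac{w(k-1)}{w(k)}-1\Big),\qquad \zeta_k=h_k\big(\tfrac12\big)-\frac14.$$
By Lemma 2, $\sigma_k=O(1)$. By Lemma 8, $|\zeta_k|\le1$ and $\zeta_k-\zeta_{k-1}=o(1)$.

*Step 1: rigidity.* Let $t=k/r\in[\frac13,\frac23]$. Then $\gamma_k(r)/r=t^2/(1-t)^2+o(1)$. By Lemma 8, the bracket in (1) equals $(\frac12-\sigma_k)/t-1+h_k(t)+o(1)$. Substituting and using Lemma 6, we get, uniformly in such $r$,
$$0\le\frac{(1-t)^2}r\,T_k(r)=(1-2t)\Big(h_k(t)-\frac t2\Big)+t\sigma_k+o(1).\tag{8}$$
Let $L_0$ be a universal Lipschitz constant for $h_k(t)-t/2$, and let $c=\min\{1/7,\,1/(2L_0)\}$. Choose $r$ so that $t=\frac12+c\zeta_k+O(1/k)$. The first term on the right of (8) is then at most $-c\zeta_k^2+o(1)$. Hence
$$\sigma_k\ge c\,\zeta_k^2-o(1).\tag{9}$$

*Step 2: growth of $U_k$.* Suppose that $|r-2k|\le k^{2/3}$. Lemmas 6 and 8 give the first of the following bounds, and (8) and (9) give the second:
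$$T_k(r)\ge1+4\zeta_k-o(1),\qquad T_k(r)\ge4k\big(c\,\zeta_k^2-o(1)\big).\tag{10}$$
The variable $R_k$ lies in this window with probability $1-o(1)$, and $T_k\ge0$ everywhere. Also $U_k\le b_{k+1}w(k)$ and $a_k/b_{k+1}=(2+o(1))k$. So (2) gives
$$\log\frac{U_k}{U_{k-1}}\ge\frac{U_k-U_{k-1}}{U_k}\ge\frac{1-o(1)}{4k^2}\min_{|r-2k|\le k^{2/3}}T_k(r).$$
Fix $0<\eta<1/10$. Use the first bound in (10) when $|\zeta_k|\le\eta$, and the second otherwise. For all $k$ beyond a threshold depending only on $\eta$,
$$\log\frac{U_k}{U_{k-1}}\ge\frac{1-5\eta}{4k(k-1)}+\frac{c\eta^2}{2k}\,\mathbf 1\{|\zeta_k|>\eta\}.\tag{11}$$

*Step 3: return to $w$.* We have $R_k\ge k$, and $R_k/k\to2$ in probability. Lemma 8 therefore gives
$$U_k=b_k\,w(k)\Big(1+\frac{h_k(1/2)+o(1)}{2k}\Big).$$
With (3), this becomes
$$\log(\sqrt\pi\,U_k)=G_k-\frac1{8k}+\frac{\zeta_k+o(1)}{2k}.$$
Let $\Sigma$ be the sum of $1/k$ over those $k\in(n,N]$ with $|\zeta_k|>\eta$. Summing (11) gives, uniformly in $N\ge n$,
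$$G_N-G_n\ge\frac18\Big(\frac1n-\frac1N\Big)+\frac12\Big(c\eta^2\,\Sigma+\frac{\zeta_n}n-\frac{\zeta_N}N\Big)-\frac{5\eta/4+o(1)}n.\tag{12}$$

To bound the middle term, put $\tilde\zeta_k=\operatorname{sgn}(\zeta_k)(|\zeta_k|-2\eta)_+$. The increment $\tilde\zeta_k/k-\tilde\zeta_{k-1}/(k-1)$ is $o(1/k)$. For large $k$ it vanishes whenever $|\zeta_k|\le\eta$, because then $|\zeta_{k-1}|\le2\eta$. So for large $n$,
$$\big|\tilde\zeta_N/N-\tilde\zeta_n/n\big|\le c\eta^2\,\Sigma.$$
Since $|\zeta_k-\tilde\zeta_k|\le2\eta$, the middle term of (12) is at least $-2\eta/n$. We conclude that
$$G_N-G_n\ge\frac18\Big(\frac1n-\frac1N\Big)-\frac{4\eta}n$$
for all $N\ge n$, once $n$ exceeds a threshold depending only on $\eta$.

For each fixed $n$, the bound $w(N)\ge b_nw(n)/b_{N+1}$ shows that some finite universal $\varepsilon_n$ works in (b). Since $\eta$ is arbitrary, we may take $\varepsilon_n\to0$. ∎

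## D Proof of Theorem 11

Let $M_k=\binom mk\binom{m-k}k\,k\,w_S(k)$ be the contribution to $\mathcal M(S)$ of the pairs of size $k$. For $k\le r\le m-k$, let $\mathcal Z(k,r)$ be the set of $y\in\mathbb Z^S$ with total zero, exactly $k$ positive entries, exactly $r$ entries equal to $-1$, and all other entries zero.

We claim that the mean of $\|y\|$ over $\mathcal Z(k,r)$ is $r\,w_S(k)$. For $r=k$ this is the definition. For $r<m-k$, sum Proposition 3(a) over all $z$ with $k$ positive entries of sum $r$, with $r+1$ entries equal to $-1$, and with zeros elsewhere.

The positive terms give every element of $\mathcal Z(k,r+1)$ the same weight, $r+1-k$. The negative terms give every element of $\mathcal Z(k,r)$ the same weight, $m-k-r$. The two total weights are in the ratio $r:(r+1)$, so the two means are in the ratio $(r+1):r$. The claim follows by induction.

Since $|\mathcal Z(k,m-k)|=\binom mk\binom{m-k-1}{k-1}$, the claim gives
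$$\sum_{y\in\mathcal Z(k,m-k)}\|y\|=M_k.$$

Now sum Proposition 3(b) over all $z$ with total $-2$ and all entries in $\{-1,1,2,3,\dots\}$. Each $y=z+2\delta_v$ lies in some $\mathcal Z(k,m-k)$ and appears with coefficient $2-y_v$. Conversely, every positive entry of such a $y$ arises in this way, except for entries equal to $2$, whose coefficient would be zero. The total coefficient of $\|y\|$ is therefore
$$\sum_{v:\,y_v>0}(2-y_v)=2k-(m-k)=3k-m.$$
Hence $\sum_k(3k-m)M_k\ge0$. Since $\sum_x\mathcal M(S\setminus\{x\})=\sum_k(m-2k)M_k$, this is the first assertion.

Averaging the first assertion over the $j$-point subsets of $S$ shows that
$$\Lambda_j=\sum_kp_j(k)\,k\,w_S(k),\qquad p_j(k)=\frac{3^{-j}\,j!}{k!\,k!\,(j-2k)!},$$
is nondecreasing for $j\le m$. The standard asymptotics of trinomial coefficients give
$$\sum_kp_{3n}(k)=\frac{1+O(1/n)}{\sqrt{4\pi n}},\qquad p_{3n}(k)=O(1/n)\,e^{-c'(k-n)^2/n},$$
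with a universal $c'>0$. The proof of Lemma 2 uses only exchangeability, so it applies to $w_S$ and gives $|k\,w_S(k)-n\,w_S(n)|\le|k-n|\,w_S(n)$. Therefore
$$\sqrt{4\pi}\,\Lambda_{3n}=\big(1+O(n^{-1/2})\big)\sqrt n\,w_S(n).$$
The second assertion follows from $\Lambda_{3N}\ge\Lambda_{3n}$.

For sharpness, place two points at one location and the other $m-2$ at a second location at distance one. Direct counting gives
$$w_S(k)=\frac{4(m-k-1)}{m(m-1)}.$$
The function $\sqrt x\,(1-x)$ is strictly decreasing for $x>1/3$. So if $n\sim m/3$ and $N\sim\theta m$ with $1/3<\theta\le1/2$, the ratio $\sqrt N\,w_S(N)/\big(\sqrt n\,w_S(n)\big)$ tends to a limit smaller than one. ∎
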